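# Sharp Rates of Adaptive Online Gradient Descent for Pairwise Learning with a Smooth Risk and Hölder-Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive online gradient descent (AOGD) for pairwise learning uses every sample in two consecutive steps. Its known guarantees require each loss to have a Lipschitz gradient, whereas with independent samples it suffices that the population risk has one. We determine the cost of this gap. Suppose that the risk is smooth and bounded below, the losses have bounded $\beta$-Hölder gradients, and the hyperparameters do not depend on the number $K$ of steps. Up to logarithms, the dimension-free worst-case expected squared gradient norm of AOGD is then $K^{-\beta/2}$ at a random iterate and $K^{-\beta/(1+\beta)}$ at the best iterate. Thus the rate $K^{-1/2}$ is lost for every $\beta<1$, although it survives without adaptivity for $\beta\ge1/2$ and without sample reuse for every $\beta$. We also obtain matching bounds when the accumulated squared gradients grow at a slower polynomial rate. The lower bounds use instances that depend on $K$, hold for every momentum parameter, and persist under mean-square smoothness. For a convex risk on a bounded set, with possibly nonconvex losses and $\beta<1$, the sharp excess risk is $K^{-\beta/2}$ up to logarithms. Finally, a one-dimensional Lipschitz loss with a single kink can keep AOGD away from the minimizer of a strongly convex quadratic risk forever.

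## 1 Introduction

Fix a closed convex set $\mathcal K\subseteq\mathbb R^d$, a distribution $\mathcal P$, and a loss $F(x;\xi,\xi')$ that scores a parameter $x$ on two samples. Pairwise learning asks for a solution of

$$\min_{x\in\mathcal K}\Big\{f(x):=\mathbb E_{(\xi,\xi')\sim\mathcal P\otimes\mathcal P}F(x;\xi,\xi')\Big\}.\tag{1}$$

We call $f$ the *risk*. Ranking, metric learning and AUC maximization all take this form.

Early online methods for (1) compare each new sample with a buffer of old ones (Wang et al., 2012; Kar et al., 2013). Yang et al. (2021) showed that online gradient descent (OGD) only needs the preceding sample. Sun et al. (2023) added momentum and an adaptive stepsize, which gives AOGD. They asked for lower bounds on its convergence rate and for extensions to nonsmooth problems.

Both analyses of consecutive pairs impose regularity on every individual loss. This is more than stochastic gradient methods usually need: with independent samples, smoothness of $f$ suffices even for adaptive stepsizes (Ward et al., 2019). The distinction matters because averaging often makes $f$ smoother than $F$. This paper determines how the rate of AOGD depends on the regularity of $F$ when $f$ is smooth.

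### 1.1 The Adaptive Method with Consecutive Pairs

**Algorithm 1** AOGD (Sun et al., 2023)

> **Parameters:** $\eta>0$, $0\le\theta<1$, $\delta>0$.
>
> **Initialization:** $x^1\in\mathcal K$, $m^0=0$, $v^0=\delta$, $\xi^0\sim\mathcal P$.
>
> **for** $k=1,2,\dots$
>
> **step 1:** draw a fresh $\xi^k\sim\mathcal P$ and set $g^k=\nabla F(x^k;\xi^k,\xi^{k-1})$
>
> **step 2:** $m^k=\theta m^{k-1}+(1-\theta)g^k$
>
> **step 3:** $v^k=v^{k-1}+\|g^k\|^2$
>
> **step 4:** $x^{k+1}=\mathbf{Proj}_{\mathcal K}(x^k-a_km^k)$, where $a_k=\eta/\sqrt{v^k}$

The initialization $v^0=\delta$ plays the role of their condition $\|g^0\|^2\ge\delta$. By OGD we mean the same iteration with $\theta=0$ and $a_k=\eta/\sqrt k$.

### 1.2 Comparison with A Closely Related Work

For losses with bounded Lipschitz gradients, Sun et al. (2023) prove the nonconvex rate $\tilde{\mathcal O}(K^{\alpha-1})$ whenever $\sqrt{v^k}=\mathcal O(k^\alpha)$. They obtain the same rate for convex losses on a bounded set, and $\tilde{\mathcal O}(1/K)$ for strongly convex losses without momentum. Our results relate to theirs in three ways.

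1) We allow $\beta$-Hölder loss gradients and find the exact nonconvex exponent for every $(\alpha,\beta)$. Their rate is the endpoint $\beta=1$, and it fails for every $\beta<1$.

2) They explain the advantage of adaptivity through the condition $\alpha<1/2$. In their nonconvex error measure, we show that the worst-case exponent exceeds $1/2$ exactly when $\beta>\max\{1/2,2\alpha\}$.

3) Their accelerated convex rate assumes that each loss is convex. We show that convexity of the risk is not enough, even with Lipschitz loss gradients.

### 1.3 Challenges in the Analysis and Difference from Existing Analysis

The existing analyses compare $g^k$ with $\nabla F(x^{k-1};\xi^k,\xi^{k-1})$, which is unbiased. The error is of order $\|x^k-x^{k-1}\|^\beta$. Since a typical step has length $k^{-1/2}$, one might expect the rate $K^{-\min\{1/2,\beta\}}$. OGD attains this rate, but AOGD does not.

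In outline, the reason is as follows. If the first $n$ gradients have size $n^{-1/2}$, then $v^n$ stays bounded and the stepsize stays of constant order. The iterate can record the last pair in a displacement of length $n^{-1/2}$. Because the next pair overlaps with it, the loss can read this record and create a bias of size $n^{-\beta/2}$. We use that bias to drive AOGD *uphill*, to height $n^{(1-\beta)/2}$. Ordinary noise then shrinks the stepsize, and the descent takes a long time.

The construction has to control the momentum and the adaptive stepsize on every sample path, while its rough terms cancel exactly in $f$. The upper bounds must show that no higher climb is possible. For this we pair the bias with the conditional mean of the actual gradient, whose size is controlled by the adaptive stepsize.

### 1.4 Contributions

- For a smooth risk that is bounded below and losses with bounded $\beta$-Hölder gradients, we give dimension-free bounds for AOGD that match up to logarithms (Theorems 3 and 4). Table 1 shows the case $\alpha=1/2$. The hyperparameters are arbitrary but fixed, and the hard instances depend on $K$.
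- For a convex risk on a bounded set, we prove the excess risk bound $\tilde{\mathcal O}(K^{-\beta/2})$ and a matching one-dimensional lower bound (Theorem 1). At $\beta=1$, the lower bound needs a sufficiently large smoothness constant.
- For each choice of hyperparameters, we give one fixed Lipschitz loss with a strongly convex quadratic risk on which AOGD never approaches the minimizer (Theorem 2).

**Table 1:** Nonconvex rates under Assumptions 1–4 below. Minima are over $1\le k\le K$.

| Method | $\min_k\mathbb E\lVert\nabla f(x^k)\rVert^2$ | $\mathbb E\min_k\lVert\nabla f(x^k)\rVert^2$ |
|---|---|---|
| Adaptive, disjoint pairs | $\tilde{\mathcal O}(K^{-1/2})$ | $\tilde{\mathcal O}(K^{-1/2})$ |
| OGD, consecutive pairs | $\tilde{\mathcal O}(K^{-\min\{1/2,\beta\}})$ | $\tilde{\mathcal O}(K^{-\min\{1/2,\beta\}})$ |
| AOGD, consecutive pairs | $\tilde\Theta(K^{-\beta/2})$ | $\tilde\Theta(K^{-\beta/(1+\beta)})$ |

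### 1.5 Notation

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $t_+=\max\{t,0\}$. A loss is *symmetric* if $F(x;\xi,\xi')=F(x;\xi',\xi)$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend on $\eta,\theta,\delta$ and the fixed parameters in the hypotheses, but never on $K$ or $d$. A tilde hides powers of $\ln K$, and $K\ge2$ throughout.

### 1.6 Organization

Section 2 states the assumptions and results. Section 3 discusses other work, and Section 4 concludes. All proofs are in Appendices A–D.

## 2 Convergence Analysis

### 2.1 Assumptions

Since our subject is the exponent of $K$, we use a single constant $M>0$ in all assumptions. Let $\beta\in[0,1]$.

- **Assumption 1:** *The gradient of $f$ is $M$-Lipschitz.*
- **Assumption 2:** *Every $F(\cdot;\xi,\xi')$ is differentiable, with $\|\nabla F(x;\xi,\xi')\|\le M$ on $\mathcal K$.*
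- **Assumption 3:** *For all $x,y\in\mathcal K$ and all $\xi,\xi'$, we have $\|\nabla F(x;\xi,\xi')-\nabla F(y;\xi,\xi')\|\le M\|x-y\|^\beta$.*
- **Assumption 4** (nonconvex case only): *$\mathcal K=\mathbb R^d$ and $f(x^1)-\inf f\le M$.*

For $\alpha\in[0,1/2]$, we say that a run has *growth exponent $\alpha$* if, almost surely,

$$v^k\le\delta+Mk^{2\alpha}\qquad(1\le k\le K).\tag{2}$$

This is the growth hypothesis of Sun et al. (2023, Theorem 3) up to time $K$. For $\alpha=1/2$, it follows from Assumption 2 after enlarging $M$.

### 2.2 General Convex Cases

Here the risk is convex, but the losses need not be. Write $\bar x^K=\frac1K\sum_{k=1}^Kx^k$.

**Theorem 1** *Fix $\eta,\theta,\delta,M$ and $\beta$.*

*(a) If Assumptions 2 and 3 hold, $f$ is convex, and $\mathcal K$ has diameter at most $D$, then*

$$\mathbb Ef(\bar x^K)-\min_{\mathcal K}f\le C\,(\ln K/K)^{\beta/2}.$$

*(b) Let $\beta<1$, or let $\beta=1$ and $M\ge M_0(\eta,\theta,\delta)$. For every $K$, there is a symmetric loss on $\mathcal K=[-1,1]$ with two sample values and a linear risk such that Assumptions 1–3 hold and the following is true. On every sample path started at $x^1=0$, condition (2) holds with $\alpha=(1-\beta)/2$, and*

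$$f(\bar x^K)-\min_{\mathcal K}f\ge cK^{-\beta/2}.$$

At $\beta=1$, the loss in (b) satisfies both standing assumptions of Sun et al. (2023), and $v^K$ is bounded. Their Theorem 1 would give $\mathcal O(1/K)$ if each loss were convex, yet the error is of order at least $K^{-1/2}$.

### 2.3 Strongly Convex Cases

For strongly convex problems, Sun et al. (2023) use the stepsize $a_k=\eta/\sqrt{kv^k}$. The next result covers both stepsize rules. It shows that a jump in the loss gradient at a single point can destroy convergence.

**Theorem 2** *For every $\eta,\theta,\delta$, there is a symmetric Lipschitz loss on $\mathcal K=[-1,1]$ with two sample values such that:*

- *each $F(\cdot;\xi,\xi')$ is quadratic on both sides of $0$, and $f$ is a strongly convex quadratic with minimizer $x^*=-1/2$;*
- *for either stepsize rule, every $x^1\in(0,1]$ and every sample path, AOGD satisfies $x^k-x^*\ge1/4$ for all $k$.*

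*At $x=0$, the algorithm may use any value between the two one-sided derivatives.*

### 2.4 Nonconvex Cases

Define

$$r_1=\min\Big\{\beta,\ \frac{1+\beta}2-\alpha\Big\},\qquad r_2=\min\Big\{\beta,\ \frac{2\beta(1-\alpha)}{1+\beta}\Big\}.$$

Both exponents equal $\beta$ when $\alpha\le(1-\beta)/2$. Both equal $1-\alpha$ when $\beta=1$, and both are smaller than $1-\alpha$ when $\beta<1$.

**Theorem 3** *(Upper bounds) Under Assumptions 1–4 and condition (2), AOGD satisfies*

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(x^k)\|^2\le\frac{C\ln K}{K^{r_1}},\qquad \mathbb E\min_{1\le k\le K}\|\nabla f(x^k)\|^2\le\frac{C\ln^2K}{K^{r_2}}.$$

The matching lower bounds hold even if the losses are smooth in $p$th mean, that is,

$$\sup_x\big(\mathbb E\|\nabla^2F(x;\xi,\xi')\|^p\big)^{1/p}\le\bar L.\tag{3}$$

For $p=2$, this implies the mean-square smoothness used in variance reduction (Arjevani et al., 2023).

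**Theorem 4** *(Lower bounds) Fix any $\eta,\delta,M>0$, $\theta\in[0,1)$, $\alpha\in[0,1/2]$, $\beta\in[0,1]$ and $p\in[1,\infty)$. There are $c,\bar L,K_0>0$ such that, for every $K\ge K_0$, each of the inequalities*

$$\min_{1\le k\le K}\mathbb E\|\nabla f(x^k)\|^2\ge cK^{-r_1},\qquad \mathbb E\min_{1\le k\le K}\|\nabla f(x^k)\|^2\ge cK^{-r_2}$$

*holds for AOGD on some instance with a symmetric $C^\infty$ loss satisfying Assumptions 1–4, (2) and (3). The instance and its dimension may depend on $K$.*

Taking $\beta=0$ shows that bounded gradients and mean-square smoothness give AOGD no dimension-free convergence guarantee at all.

For comparison, we record what happens if either adaptivity or reuse is removed. These bounds follow from standard arguments (Ajalloeian & Stich, 2020; Ward et al., 2019).

**Proposition 1** *Let Assumptions 1–4 hold.*

*(a) OGD satisfies $\min_{k\le K}\mathbb E\|\nabla f(x^k)\|^2\le CK^{-\min\{1/2,\beta\}}\ln K$.*

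*(b) If Algorithm 1 draws two fresh samples at each step and (2) holds, then $\min_{k\le K}\mathbb E\|\nabla f(x^k)\|^2\le CK^{\alpha-1}\ln K$.*

**Remark 1** *At $\alpha=\beta=1/2$, both methods in Proposition 1 attain $\tilde{\mathcal O}(K^{-1/2})$. Up to logarithms, the worst case of AOGD is $K^{-1/4}$ at a random iterate and $K^{-1/3}$ at its best iterate. The slowdown therefore comes from combining adaptivity with reuse.*

## 3 More Related Works

Consecutive pairs form a Markov chain, so our results also concern stochastic optimization with Markovian samples. Even (2023) proves nonconvex rates for Markov chain SGD with smooth components, along with lower bounds governed by hitting times. Fort et al. (2016) prove almost sure convergence with deterministic stepsizes and discontinuous updates. Their condition H4 bounds the expectation of a local supremum of the change in the update. Condition (3) has its supremum outside the expectation, and Theorem 4 shows that it does not improve the exponents of AOGD.

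Lower bounds for AdaGrad with unbiased gradients were obtained by Jiang et al. (2024) and, under relaxed smoothness, by Crawshaw & Liu (2025). The elementary endpoint $\beta=1$ of Theorem 4 belongs to that line of work and is included for completeness. For $\beta<1$, Proposition 1(b) shows that our lower bounds cannot arise from independent samples. In pairwise learning, Shen et al. (2019) give statistical lower bounds for convex smooth losses.

Several ingredients are borrowed. The one-step delay is due to Yang et al. (2021). Summation by parts for momentum follows Alacaoglu et al. (2020), and the logarithmic summation is standard for AdaGrad (Ward et al., 2019). Hard functions built along a prescribed trajectory appear in Cartis et al. (2010) and Drori & Shamir (2020). An ascent followed by a slow descent appears in the lower bound of Yang et al. (2023) for untuned SGD, where an unstable stepsize causes the ascent. In our construction, the ascent is caused by the overlap of the pairs and occurs for arbitrarily small fixed $\eta$.

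## 4 Conclusions

For a smooth risk and losses with bounded Hölder gradients, we have found the worst-case nonconvex rates of AOGD with fixed hyperparameters, up to logarithms. Within the Hölder scale, Lipschitz loss gradients are necessary for the known rate.

**Limitation and future work.** Our lower bounds concern AOGD, and the hard losses are designed for that purpose. We do not show that the slowdown occurs for common AUC surrogates. For $\beta<1$, Theorem 4 uses a dimension that grows with $K$. The sharp nonconvex rates in fixed dimension and the exact logarithmic factors remain open.

## A Proofs of Results in the Convex Scenario

### A.1 Technical Lemmas

Set $x^0=x^1$ and $a_{-1}=a_0=\eta/\sqrt\delta$. Let $\mathbb E_k$ denote conditional expectation given $\xi^0,\dots,\xi^{k-2}$. These samples determine $x^{k-1}$ and $a_{k-2}$. Define

$$\Delta_k=\|x^{k+1}-x^k\|,\qquad D_k=(\mathbb E_k\Delta_{k-1}^2)^{1/2},\qquad \bar g^k=\mathbb E_kg^k,\qquad b^k=\bar g^k-\nabla f(x^{k-1}),$$

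and put $\Lambda=1+\ln(1+(K+1)M^2/\delta)$ and $a_-=\eta/\sqrt{\delta+1}$. Sums without limits run over $1\le k\le K+1$. Assumption 2 gives $\|m^k\|\le M$, and step 2 gives

$$g^k=m^k+\frac{\theta}{1-\theta}(m^k-m^{k-1}).\tag{4}$$

Theorems 1(a) and 3 and Proposition 1(a) are trivial for $\beta=0$, so their proofs and Lemma 2 assume $\beta>0$.

**Lemma 1** *Under Assumption 2, on every sample path,*

$$\sum\Delta_k^2\le\sum a_k^2\|m^k\|^2\le\sum a_k^2\|g^k\|^2\le\eta^2\Lambda,\qquad \sum a_{k-2}^2\|g^k\|^2\le C\Lambda.$$

**Lemma 2** *Under Assumptions 2 and 3, we have $\|b^k\|\le MD_k^\beta$ and*

$$\sum\mathbb ED_k^2\le C\Lambda,\qquad \sum\mathbb E\big[a_{k-2}^2\|\bar g^k\|^2\big]\le C\Lambda,\qquad \sum\mathbb E\|b^k\|^2\le CK^{1-\beta}\Lambda^\beta.$$

The one-dimensional examples share a construction. Put $A=2/(1-\theta)$, and let $\xi\in\{0,1\}$ satisfy $\mathbb P(\xi=1)^2=A/(A+1)$. Write $\pi_0=\mathbb P(\xi=0)$. For $h>0$, let $\tau(x)=\min\{1,(-x)_+/h\}$. For $h=0$, let $\tau(x)=\mathbf 1\{x<0\}$. Given a differentiable $f$ with $|f'|\le\varepsilon$ on $\mathcal K=[-1,1]$, define

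$$F(x;\xi,\xi')=f(x)+\varepsilon\big[(A+1)\xi\xi'-A\big]x+2A\varepsilon\Big[\frac{(1-\xi)(1-\xi')}{\pi_0^2}-1\Big]\int_0^x\tau(u)\,du.\tag{5}$$

Both brackets have mean zero. Thus $F$ is symmetric with risk $f$, and $|F'|\le C_\theta\varepsilon$ for a constant $C_\theta$ depending only on $\theta$.

**Lemma 3** *Run Algorithm 1 on (5) from $x^1\ge0$ with any positive stepsizes such that $a_{k-1}\le2a_k$ for $2\le k\le K$ and $h\le4\varepsilon a_k$ for $1\le k\le K$. Then*

$$x^{k+1}\ge-2\varepsilon a_k\xi^k\qquad(1\le k\le K).$$

*If $h=0$ and $x^1>0$, any value $\tau(0)\in[0,1]$ may be used at each step.*

### A.2 Proof of Theorem 1

**(a)** Let $x^*$ minimize $f$ over $\mathcal K$. Nonexpansiveness of the projection gives

$$2a_k\langle m^k,x^k-x^*\rangle\le\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2+a_k^2\|m^k\|^2.$$

Since $a_k$ is nonincreasing, Lemma 1 and the Cauchy–Schwarz inequality yield

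$$\sum\langle m^k,x^k-x^*\rangle\le\frac{D^2}{2a_{K+1}}+\frac M2\sum a_k\|m^k\|\le C\sqrt{K\Lambda}.$$

Summation by parts gives $\sum\langle m^k-m^{k-1},x^k-x^*\rangle\le MD+M\sum\Delta_k$. Also $\sum\langle g^k,x^{k-1}-x^k\rangle\le M\sum\Delta_k\le C\sqrt{K\Lambda}$. By (4), therefore,

$$\sum\langle g^k,x^{k-1}-x^*\rangle\le C\sqrt{K\Lambda}.$$

By convexity, the $k$th summand has expectation at least $\mathbb Ef(x^{k-1})-f(x^*)-D\,\mathbb E\|b^k\|$. Lemma 2 gives $\sum\mathbb E\|b^k\|\le CK^{1-\beta/2}\Lambda^{\beta/2}$. Dividing by $K$ and applying Jensen's inequality proves (a).

**(b)** For a small constant $\lambda>0$, use (5) with

$$\varepsilon=\lambda K^{-\beta/2},\qquad f(x)=\varepsilon x,\qquad h=4a_-\lambda K^{-1/2}.$$

The Hölder constant of $F'$ is at most $C\varepsilon h^{-\beta}\le C\lambda^{1-\beta}$, where $C$ depends only on $\eta,\theta,\delta$. Hence Assumptions 1–3 hold for small $\lambda$, provided $M\ge M_0$ when $\beta=1$.

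Require also that $C_\theta^2\lambda^2\le\min\{1,M,\delta\}$ and $2\lambda a_0\le1/2$. For $k\le K$, we then have $v^k\le\delta+\min\{1,M\}k^{1-\beta}$ and $v^k\le2v^{k-1}$. The first inequality gives (2) and $4\varepsilon a_k\ge h$. The second gives $a_{k-1}\le2a_k$. Lemma 3 now shows that $x^k\ge-1/2$ for $k\le K$, so $f(\bar x^K)-f(-1)\ge\varepsilon/2$. ∎

## B Proofs of Results in the Strongly Convex Scenario

### B.1 Proof of Theorem 2

Use (5) with $h=0$ and $f(x)=\frac\varepsilon3(x+\frac12)^2$. Choose $\varepsilon>0$ so that $C_\theta^2\varepsilon^2\le\delta$ and $2\varepsilon a_0\le1/4$. Then $v^k\le2v^{k-1}$, so both stepsize rules satisfy $a_{k-1}\le2a_k$ for $k\ge2$. Lemma 3 gives $x^k\ge-2\varepsilon a_0\ge-1/4$ for all $k$. ∎

## C Proofs of Results in the Nonconvex Scenario

### C.1 Additional Technical Lemmas

**Lemma 4** *Under Assumptions 1, 2 and 4, on every sample path and for every $n\le K+1$,*

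$$\sum_{k=1}^na_{k-2}\langle\nabla f(x^{k-1}),g^k\rangle\le C\Lambda.$$

The next lemma is the main construction. AOGD climbs for $n$ steps, and then descends a slope of order $\varepsilon$ under noise of order $\sigma$.

**Lemma 5** *Fix $\eta,\theta,\delta,M$, $\beta\in[0,1)$ and $p\in[1,\infty)$. There are $c,n_0,\bar L>0$ with the following property. Suppose that integers $T\ge n\ge n_0$ and reals $\varepsilon,\sigma$ satisfy*

$$n^{-\beta/2}\le\varepsilon\le\sigma\le1,\qquad \varepsilon^2\sqrt T\le2\sigma n^{(1-\beta)/2}.\tag{6}$$

*For every sufficiently large multiple $N$ of $3$, there is a symmetric $C^\infty$ loss, with samples uniform on $\{1,\dots,N\}$, that satisfies Assumptions 1–4 with $x^1=0$, condition (3), and the following:*

*(i) $f(0)=0$ and $|F(x;\xi,\xi')|\le M(1+|w|)$, where $w$ is the first coordinate of $x$.*

*(ii) On every sample path, $v^k\le\delta+\frac M2\big(1+\sigma^2(k-n)_+\big)$ for all $k$.*

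*(iii) With probability at least $1/2$, we have $\|\nabla f(x^k)\|\ge cn^{-\beta/2}$ for all $k\le T$ and $\|\nabla f(x^k)\|\ge c\varepsilon$ for all $2n<k\le T$.*

From now on, $\chi:\mathbb R\to[0,1]$ is a fixed $C^\infty$ function that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. The gradient and Hessian of $\chi(\|\cdot\|/h)$ have norms at most $C/h$ and $C/h^2$ in every dimension. We also use the implication

$$\|\nabla G\|\le\kappa\ \text{ and }\ \|\nabla^2G\|\le\kappa/h\quad\Longrightarrow\quad\|\nabla G(x)-\nabla G(y)\|\le2\kappa h^{-\beta}\|x-y\|^\beta,\tag{7}$$

which follows from $\min\{1,t\}\le t^\beta$.

### C.2 Proof of Theorem 3

**The average.** Condition (2) gives $a_{k-2}\ge cK^{-\alpha}$ for $k\le K+1$. Write $\|\bar g^k\|^2=\langle\nabla f(x^{k-1}),\bar g^k\rangle+\langle b^k,\bar g^k\rangle$. Lemmas 4 and 2 then give

$$\sum\mathbb E\big[a_{k-2}\|\bar g^k\|^2\big]\le C\Lambda+\Big(\sum\mathbb E\|b^k\|^2\Big)^{1/2}\Big(\sum\mathbb E\big[a_{k-2}^2\|\bar g^k\|^2\big]\Big)^{1/2}\le C\Lambda K^{(1-\beta)/2}.$$

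Since $\|\nabla f(x^{k-1})\|^2\le2\|\bar g^k\|^2+2\|b^k\|^2$, we obtain

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(x^k)\|^2\le C\Lambda\big(K^{\alpha-(1+\beta)/2}+K^{-\beta}\big).$$

**The best iterate.** Let $Y=\min_{1\le k\le K}\|\nabla f(x^k)\|$, and fix $0<\varepsilon\le M$. Let $I_k$ be the indicator that $\|\nabla f(x^j)\|>\varepsilon$ for all $0\le j\le k-1$. These indicators are nonincreasing in $k$, and $I_k$ is determined by $\xi^0,\dots,\xi^{k-2}$. Lemma 4 therefore gives

$$\sum\mathbb E\big[I_ka_{k-2}\langle\nabla f(x^{k-1}),\bar g^k\rangle\big]\le C\Lambda.\tag{8}$$

Call an index with $I_k=1$ *good* if $\|b^k\|\le\varepsilon/2$, and *bad* otherwise. At a good index, the inner product in (8) is at least $\varepsilon^2/2$. At a bad index, Lemma 2 gives $D_k>\rho:=(\varepsilon/(2M))^{1/\beta}$, and hence

$$\langle\nabla f(x^{k-1}),\bar g^k\rangle\ge-\|b^k\|\,\|\bar g^k\|\ge-M\rho^{\beta-1}D_k\|\bar g^k\|.$$

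By Lemma 2 and Cauchy–Schwarz, the bad indices contribute at least $-C\Lambda\rho^{\beta-1}$ to (8). As $\rho\le1$, the expected number of good indices is at most $C\Lambda K^\alpha\varepsilon^{-2}\rho^{\beta-1}$. The expected number of bad indices is at most $C\Lambda\rho^{-2}$. If $Y>\varepsilon$, then every index is good or bad, so

$$\mathbb P(Y>\varepsilon)\le C\Lambda\big(K^{\alpha-1}\varepsilon^{-(1+\beta)/\beta}+K^{-1}\varepsilon^{-2/\beta}\big).$$

At $\varepsilon_*=K^{-r_2/2}$, both terms in parentheses are at most $1$, and both decay at least as fast as $\varepsilon^{-2}$. Thus $\mathbb P(Y>\varepsilon)\le C\Lambda(\varepsilon_*/\varepsilon)^2$ for $\varepsilon\ge\varepsilon_*$. Finally,

$$\mathbb EY^2=\int_0^M2\varepsilon\,\mathbb P(Y>\varepsilon)\,d\varepsilon\le C\varepsilon_*^2\ln^2K.\qquad∎$$

### C.3 Proof of Theorem 4

**Case 1: $\beta=1$.** Let the samples be uniform signs. For a small $\lambda>0$, put

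$$\sigma=K^{\alpha-1/2},\qquad s=\lambda K^{(\alpha-1)/2}\le\lambda\sigma,\qquad W=\frac{2\eta s\sqrt K}{\lambda\sigma}.$$

Take $F(w,t;\xi,\xi')=\varphi(w)+\lambda\sigma\xi\xi't$. Here $\varphi'=-s$ on $(-\infty,W]$, $\varphi'=0$ on $[W+1,\infty)$, and $\varphi'$ is smooth and monotone with $|\varphi''|\le Cs$. The total decrease of $\varphi$ to the right of $0$ is at most $s(W+1)\le(2\eta+1)\lambda$.

Start at the origin. Then $\lambda^2\sigma^2k\le v^k\le\delta+2\lambda^2\sigma^2k$, so all hypotheses hold for small $\lambda$. Up to time $K$, the $w$-coordinate is at most $s\sum_{j\le K}a_j\le W$. Hence $\|\nabla f(x^k)\|^2=\lambda^2K^{\alpha-1}$ for all $k\le K$.

**Case 2: $\beta<1$ and $\alpha\le(1-\beta)/2$.** Apply Lemma 5 with $n=T=K$ and $\varepsilon=\sigma=K^{-\beta/2}$. Part (ii) gives (2), and part (iii) gives both bounds with exponent $\beta$.

In the remaining cases, $\beta<1$ and $\alpha>(1-\beta)/2$, which forces $\beta>0$. Set $\sigma=K^{\alpha-1/2}$, so that $\sigma^2k\le k^{2\alpha}$ for $k\le K$.

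**Case 3: the exponent $r_2$.** Apply Lemma 5 with

$$T=K,\qquad n=\lceil K^{2(1-\alpha)/(1+\beta)}\rceil,\qquad \varepsilon=n^{-\beta/2}.$$

The inequality $1-2\alpha<\beta$ gives $n\le K$ and $\varepsilon\le\sigma$. The last condition in (6) follows from $K^{1-\alpha}\le n^{(1+\beta)/2}$. Part (ii) gives (2), and part (iii) gives the lower bound $cn^{-\beta}\ge cK^{-r_2}$.

**Case 4: the exponent $r_1$.** We combine climbs of different lengths and let the first pair choose among them.

*The components.* Choose a small $\lambda>0$, put $\delta'=\delta+\lambda^2+\lambda^4$, and then choose $M'>0$ small in terms of $\lambda$. We use Lemma 5 with $(\delta',M')$ in place of $(\delta,M)$. For $K\ge n_0$, let

$$n_1=\max\{n_0,\lceil\sigma^{-2/\beta}\rceil\}\le K,\qquad \mathcal N=\{2^in_1:i\ge0\}\cap[1,K].$$

For $n\in\mathcal N$, the choices $T=4n$ and $\varepsilon_n^2=\sigma n^{-\beta/2}$ satisfy (6), because $n^{-\beta/2}\le\sigma$. Let $F_n(x_n;\xi,\xi')$ be the resulting losses, with a common $N$, and let $w_{(n)}$ be the first coordinate of $x_n$. Choose probabilities $\pi_n$ proportional to $n^{\beta/2}$. Summing a geometric series gives $\pi_n\ge c(n/K)^{\beta/2}$, so

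$$\pi_n\varepsilon_n^2\ge c\sigma K^{-\beta/2}=cK^{-r_1}.\tag{9}$$

*The combined loss.* Attach to each sample an independent uniform $\omega\in\mathbb R/\mathbb Z$. From $\omega+\omega'$, generate an index $J$ with law $(\pi_n)$ and an independent uniform sign $\zeta$. The parameter consists of a scalar $z$, a vector $q=(q_n)_{n\in\mathcal N}$, and all the blocks $x_n$. Put

$$h_0=\frac{(1-\theta)\eta\lambda}{2\sqrt{\delta'}},\qquad S_n=q_n^2+w_{(n)}^2,\qquad S=\sum_{n\in\mathcal N}S_n,$$

and let $H_n=\big(1-\chi(\sqrt S/h_0)\big)\chi(2-2S_n/S)$, extended by zero at $S=0$. Define the symmetric $C^\infty$ loss

$$F=\chi\big(\|(z,q)\|/h_0\big)(\lambda^2z-\lambda\zeta q_J)+\sum_{n\in\mathcal N}H_nF_n(x_n;\xi,\xi').$$

*Regularity.* The first term has gradient norm at most $C\lambda$ and Hessian norm at most $C$, with $C$ independent of $\lambda$. By (7), its gradient has Hölder constant at most $C\lambda^{1-\beta}$. Its mean is $\lambda^2z\chi(\|(z,q)\|/h_0)$, whose value and Hessian are bounded by $C\lambda$.

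The function $H_n$ vanishes with all its derivatives unless $S_n>S/2$, so at most one summand is active at any point. Homogeneity of $S_n/S$ gives $\|\nabla^jH_n\|\le C_\lambda(1+\sqrt S)^{-j}$ for $j=1,2$, where $C_\lambda$ does not depend on $|\mathcal N|$. Lemma 5(i) gives $|F_n|\le M'(1+\sqrt S)$. Thus $F_n\nabla H_n$ is bounded and Lipschitz, and $H_n\nabla F_n$ is bounded and $\beta$-Hölder, all with constants $C_\lambda M'$.

The same calculation for the risk $f_n$ of $F_n$ bounds the Hessian of $H_nf_n$ by $C_\lambda M'$. It also gives $\|\nabla^2(H_nF_n)\|\le\|\nabla^2F_n\|+C_\lambda M'$. Comparing gradients at two points involves at most two summands. Finally, $f(0)=0$ and $f\ge-C\lambda-M'$. Hence Assumptions 1–4 and (3) hold when $\lambda$ and then $M'$ are small enough.

*The trajectory.* Start at the origin, and let $J$ now denote the index generated by the first pair. The first step gives $v^1=\delta'$ and $|q_J|=2h_0$, while all other $q_n$ and all $x_n$ remain zero. By induction, $F=F_J(x_J;\xi,\xi')$ near every later iterate. Indeed, the remaining momentum can only increase $|q_J|$, and $S=S_J$ is preserved.

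The index $J$ is independent of the $\xi$-components of the samples. Given $J=n$, the block $x_n$ at time $k+1$ is therefore the $k$th iterate of the run in Lemma 5. Part (ii) gives (2) for small $\lambda$ and $M'$.

Let $1\le k<K$. If $k>2n_1$, there is an $n\in\mathcal N$ with $2n<k\le4n$. Part (iii) and (9) then give

$$\mathbb E\|\nabla f(x^{k+1})\|^2\ge c\pi_n\varepsilon_n^2\ge cK^{-r_1}.$$

If $k\le2n_1$, part (iii) gives the lower bound $c\pi_{n_1}n_1^{-\beta}$. Since $n_1^{-\beta/2}\ge c\sigma$, this is at least $c\pi_{n_1}\varepsilon_{n_1}^2$, and (9) applies again. Lastly, $\|\nabla f(x^1)\|=\lambda^2$. ∎

### C.4 Proof of Proposition 1

**(a)** For OGD, $\Delta_k\le M\eta/\sqrt k$, so Assumption 3 gives $\|b^k\|\le Ck^{-\beta/2}$. Smoothness of $f$ gives

$$f(x^{k+1})\le f(x^k)-a_k\langle\nabla f(x^{k-1}),g^k\rangle+C/k.$$

Take expectations and use $2\langle\nabla f(x^{k-1}),\bar g^k\rangle\ge\|\nabla f(x^{k-1})\|^2-\|b^k\|^2$. This yields

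$$\sum k^{-1/2}\,\mathbb E\|\nabla f(x^{k-1})\|^2\le C\ln K+C\sum k^{-1/2-\beta}.$$

Dividing by $\sum k^{-1/2}\ge\sqrt K$ proves (a).

**(b)** Let $\mathbb E_k$ condition on the first $k-2$ pairs. Now $b^k=\mathbb E_k[\nabla f(x^k)-\nabla f(x^{k-1})]$, so Assumption 1 gives $\|b^k\|\le MD_k$. The first part of the proof of Theorem 3 applies with $\beta=1$. ∎

## D Proofs of the Technical Lemmas

### D.1 Proof of Lemma 1

Nonexpansiveness gives $\Delta_k\le a_k\|m^k\|$. Convexity of the squared norm and monotonicity of the stepsizes give

$$a_k^2\|m^k\|^2\le(1-\theta)\sum_{j=1}^k\theta^{k-j}a_j^2\|g^j\|^2.$$

Sum over $k$ and use $\|g^k\|^2/v^k\le\ln(v^k/v^{k-1})$. The last claim follows from $\sum(a_{k-2}^2-a_k^2)\le2a_0^2$. ∎

### D.2 Proof of Lemma 2

The pair $(\xi^k,\xi^{k-1})$ is independent of $\xi^0,\dots,\xi^{k-2}$, so $\mathbb E_k\nabla F(x^{k-1};\xi^k,\xi^{k-1})=\nabla f(x^{k-1})$. Assumption 3 and Jensen's inequality give $\|b^k\|\le M\mathbb E_k\Delta_{k-1}^\beta\le MD_k^\beta$. The first two sums are bounded by Lemma 1 and $\|\bar g^k\|^2\le\mathbb E_k\|g^k\|^2$. For the third, concavity gives

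$$\sum\mathbb ED_k^{2\beta}\le(K+1)^{1-\beta}\Big(\sum\mathbb ED_k^2\Big)^\beta.\qquad∎$$

### D.3 Proof of Lemma 3

We prove by induction that $m^k\le2\varepsilon$ and $x^{k+1}\ge-2\varepsilon a_k\xi^k$, with $x^{k+1}>0$ when $\xi^k=0$.

Write $\tau_k$ for the value of $\tau(x^k)$ used at step $k$. We have $\tau_1=0$. For $k\ge2$, the induction hypothesis shows that $\tau_k=0$ whenever $\xi^{k-1}=0$. Thus $(1-\xi^{k-1})\tau_k=0$, and (5) gives

$$g^k\le\varepsilon+\varepsilon\big[(A+1)\xi^k-A\big]-2A\varepsilon\tau_k.$$

Using $m^{k-1}\le2\varepsilon$ and $(1-\theta)A=2$, we obtain

$$m^k\le\begin{cases}2\varepsilon-4\varepsilon\tau_k,&\xi^k=1,\\ -(1-\theta)\varepsilon-4\varepsilon\tau_k,&\xi^k=0.\end{cases}$$

We claim that $x^k+4\varepsilon a_k\tau_k\ge0$. This is clear if $x^k\ge0$. If $x^k<0$ and $\tau_k=1$, it follows from $-x^k\le2\varepsilon a_{k-1}\le4\varepsilon a_k$. Otherwise $\tau_k=-x^k/h$, and it follows from $h\le4\varepsilon a_k$.

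Consequently $x^k-a_km^k\ge-2\varepsilon a_k\xi^k$, with strict inequality when $\xi^k=0$. Projection onto $[-1,1]$ preserves both conclusions. ∎

### D.4 Proof of Lemma 4

Put $u^k=a_k\nabla f(x^k)$. Smoothness, Assumption 4 and Lemma 1 give

$$\sum_{k=1}^n\langle u^k,m^k\rangle\le f(x^1)-\inf f+\frac M2\sum_{k=1}^n\Delta_k^2\le C\Lambda.$$

There is no projection, so $\Delta_k=a_k\|m^k\|$. Hence $\langle u^k-u^{k+1},m^k\rangle\le M\Delta_k^2+M^2(a_k-a_{k+1})$, and

$$\sum_{k=1}^n\langle u^k,m^k-m^{k-1}\rangle=\langle u^n,m^n\rangle+\sum_{k=1}^{n-1}\langle u^k-u^{k+1},m^k\rangle\le C\Lambda.$$

By (4), $\sum_{k=1}^n\langle u^k,g^k\rangle\le C\Lambda$. Finally,

$$\langle a_{k-2}\nabla f(x^{k-1})-u^k,g^k\rangle\le M^2(a_{k-2}-a_k)+M\Delta_{k-1}a_k\|g^k\|.$$

The right side sums to at most $C\Lambda$ by Lemma 1 and Cauchy–Schwarz. ∎

### D.5 Proof of Lemma 5

In this proof, $c$ and $C$ depend only on $\eta,\theta,\delta$. We first take $\lambda\in(0,1)$ small, then $n_0$ large, and finally $N$ large. The parameter is

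$$x=(w,t,y_1,\dots,y_n)\in\mathbb R\times\mathbb R\times(\mathbb R^N)^n.$$

The risk depends only on $w$. The block $y_k$ records the $k$th pair, and $t$ receives the noise. Set

$$\ell=\lambda n^{-1/2},\qquad \kappa=\lambda n^{-\beta/2},\qquad s_0=\lambda^3n^{-\beta/2},\qquad s_1=\lambda^3\varepsilon,$$

so that $\ell\le\kappa$ and $s_0\le s_1\le\lambda\sigma$.

**Step 1: the planned climb.** Prescribe the $w$-components of the momentum by

$$\mu_0=0,\qquad \mu_1=(1-\theta)s_0,\qquad \mu_k=-\ell\ \ (2\le k<n),\qquad \mu_n=-\kappa.$$

The corresponding gradient components are $\gamma_k=(\mu_k-\theta\mu_{k-1})/(1-\theta)$. They satisfy $\gamma_1=s_0$, $|\gamma_k|\le C\kappa$, and $\gamma_k=-\ell$ for $3\le k<n$. For $k\le n$, define

$$V_k=\delta+\sum_{j=1}^k(\gamma_j^2+\ell^2),\qquad \hat a_k=\eta/\sqrt{V_k},\qquad w_1=0,\qquad w_{k+1}=w_k-\hat a_k\mu_k.$$

Then $V_n\le\delta+C\lambda^2$, so $a_-\le\hat a_k\le a_0$ for small $\lambda$. Put $h=(1-\theta)a_-\ell/8$ and $\rho_k=(1-\theta)\hat a_k\ell\ge8h$. For small $\lambda$ and large $n$,

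$$-1\le w_2<0,\qquad w_{k+1}-w_k\ge8h\ \ (2\le k\le n),\qquad w_n\ge c\lambda\sqrt n,\qquad a_-\kappa\le w_{n+1}-w_n\le1.$$

**Step 2: the risk.** Let

$$W_0=w_{n+1}+1+\frac{4\lambda\sigma}{s_1},\qquad W=W_0+C_1\Big(1+\frac{s_1\sqrt T}{\lambda\sigma}\Big),$$

where $C_1=C_1(\eta,\theta,\delta)$ is fixed in Step 6. Define $\varphi$ by $\varphi(0)=0$ and

$$\varphi'(w)=\begin{cases}0,&w\le-2\ \text{ or }\ w\ge W+1,\\ s_0,&-1\le w\le w_n,\\ -s_0,&w=w_{n+1},\\ -s_1,&w_{n+1}+1\le w\le W.\end{cases}$$

Fill each gap with a rescaled copy of one fixed monotone $C^\infty$ transition from $0$ to $1$ on $[0,1]$, flat at both ends and with slope at most $2$. Then $|\varphi'|\le\lambda^3$ and $|\varphi''|\le C(s_1+s_0/\kappa)\le C\lambda^2$.

The height reached is $\varphi(w_n)=s_0w_n\ge c\lambda^4n^{(1-\beta)/2}$. By (6), the total decrease to the right of $w_n$ is at most

$$s_1(W+1-w_n)\le C+2C_1\lambda^5n^{(1-\beta)/2}.$$

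For small $\lambda$ and large $n$, this is less than the height. Hence $\inf\varphi\ge-2s_0$.

Using the same transition, let $\psi$ rise from $0$ at $w_{n+1}+1$ to $1$ at $W_0$, and be constant elsewhere. Then $0\le\lambda\sigma\psi'\le s_1/2$ and $|\psi''|\le C$.

**Step 3: the loss.** For an unordered pair $P=\{i,j\}$, with $i=j$ allowed, let $u_P\in\mathbb R^N$ be the unit vector in the direction $e_i+e_j-\frac2N\mathbf 1$. As $N\to\infty$, the inner products between distinct such vectors approach $0$, $1/2$ or $1/\sqrt2$. For large $N$, the vectors are therefore at least $1/2$ apart. Write $Q=\{\xi,\xi'\}$. The vector $\mathbb Eu_Q$ is permutation invariant and orthogonal to $\mathbf 1$, so it is zero.

For $2\le k\le n$ and each $P$, let

$$\Gamma_{k,P}(x)=\chi\big(\|(w-w_k,\ y_{k-1}-\rho_{k-1}u_P,\ y_k)\|/h\big).$$

These functions have pairwise disjoint supports. Different values of $k$ are separated in $w$, and for equal $k$ the centers in $y_{k-1}$ are at least $4h$ apart.

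If $Q\cap P\ne\emptyset$, set

$$G_{k,P}(x;Q)=(\gamma_k-s_0)(w-w_k)-\ell\langle u_Q,y_k\rangle.$$

For all $Q$ disjoint from $P$, let $G_{k,P}(\cdot;Q)$ be the one common linear function of $(w-w_k,y_k)$ that makes $\mathbb EG_{k,P}(x;Q)=0$. Since $\mathbb P(Q\cap P\neq\emptyset)\le4/N$, this common function has slope at most $C\kappa/N$. Define

$$R(x;Q)=-\ell\,\chi(\|y_1\|/h)\langle u_Q,y_1\rangle+\sum_{k=2}^n\sum_P\Gamma_{k,P}(x)G_{k,P}(x;Q),$$

$$F(x;\xi,\xi')=\varphi(w)+\lambda\sigma\psi(w)\sin\Big(t+\frac{2\pi}3(\xi+\xi')\Big)+R(x;Q).$$

The loss is symmetric and $C^\infty$. Its last two terms have mean zero at every $x$, so $f(x)=\varphi(w)$.

Disjointness of the supports gives $|R|\le C\kappa h$, $\|\nabla R\|\le C\kappa$ and $\|\nabla^2R\|\le C\kappa/h$. By (7), the Hölder constant of $\nabla R$ is at most $C\kappa h^{-\beta}\le C\lambda^{1-\beta}$. The other two terms have gradients and Hessians bounded by $C\lambda$. Since $\beta<1$, Assumptions 1–4 and (i) hold for small $\lambda$. At every fixed $x$,

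$$\big(\mathbb E\|\nabla^2R(x;Q)\|^p\big)^{1/p}\le C\frac\ell h+C\frac\kappa h\Big((4/N)^{1/p}+\frac1N\Big)\le C$$

once $N$ is large enough. This proves (3).

**Step 4: AOGD follows the plan.** Write $Q_k=\{\xi^k,\xi^{k-1}\}$, and let $w^k,t^k$ be the first two coordinates of $x^k$. We claim that, for $k\le n$, we have $w^k=w_k$, and $g^k$ has $w$-component $\gamma_k$, $y_k$-component $-\ell u_{Q_k}$, and no other nonzero components.

For $k=1$, the function $\psi$ and all the $\Gamma_{j,P}$ vanish near the origin, so the claim holds. Suppose that it holds before time $k$, where $2\le k\le n$. Then the stepsizes and $w$-momenta so far are the planned ones. Thus $x^k$ has

$$w=w_k,\qquad y_{k-1}=\rho_{k-1}u_{Q_{k-1}},\qquad y_k=0.$$

Also $\|y_1\|\ge\rho_1>h$, since the remaining momentum only pushes $y_1$ outward. Near $x^k$, the loss therefore equals $\varphi+G_{k,Q_{k-1}}$. The pairs $Q_k$ and $Q_{k-1}$ share $\xi^{k-1}$, so the first definition of $G_{k,Q_{k-1}}$ applies. Since $\varphi'(w_k)=s_0$, the claim follows.

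In particular, $v^n=V_n$, $w^{n+1}=w_{n+1}$, and $\|\nabla f(x^k)\|=s_0$ for $k\le n$.

**Step 5: the descent begins.** On the region where $w\ge w_{n+1}$ and $\|y_1\|\ge\rho_1$, the term $R$ vanishes locally. There we have $-2s_1\le\partial_wF\le0$, because $\varphi'=-s_1$ wherever $\psi'\ne0$. Since $\mu_n<0$, induction shows that all later iterates stay in this region, with

$$0\le w^{k+1}-w^k\le a_k(\theta^{k-n}\kappa+2s_1),\qquad \|g^k\|^2\le5\lambda^2\sigma^2\qquad(k>n).\tag{10}$$

Together with $V_n\le\delta+C\lambda^2$, this proves (ii) for small $\lambda$.

For $n<k\le2n$, we have $a_k\ge c/\sqrt n$. As long as $w^k\le w_{n+1}+1$, we also have $\partial_wF\le-s_0$, so each such step advances by at least $cs_0/\sqrt n$. For large $n$, we have $cs_0\sqrt n=c\lambda^3n^{(1-\beta)/2}>1$. Therefore

$$w^k\ge w_{n+1}+1\qquad(k>2n).\tag{11}$$

**Step 6: the descent is slow.** If $w^k\ge W_0$, the $t$-component of $g^k$ is $\lambda\sigma\cos\big(t^k+\frac{2\pi}3(\xi^k+\xi^{k-1})\big)$. Given $\xi^0,\dots,\xi^{k-1}$, the angle is uniform on three values spaced by $\pi/3$ modulo $\pi$. At most one of them has cosine of absolute value less than $1/2$. The event

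$$E_k=\{w^k\ge W_0,\ \|g^k\|\ge\lambda\sigma/2\}$$

thus has conditional probability at least $\frac23\mathbf 1\{w^k\ge W_0\}$. At the $(i+1)$th time $k$ at which $E_k$ occurs, we have $v^{k-1}\ge\delta+i\lambda^2\sigma^2/4$.

Put $Z=\sum_{k=1}^Ta_k\mathbf 1\{w^k\ge W_0\}$. Since $a_k\le a_{k-1}$ and $a_{k-1}$ is determined by $\xi^0,\dots,\xi^{k-1}$,

$$\mathbb EZ\le\frac32\,\mathbb E\sum_{k=1}^Ta_{k-1}\mathbf 1_{E_k}\le\frac32\sum_{i=0}^{T-1}\frac{\eta}{\sqrt{\delta+i\lambda^2\sigma^2/4}}\le\frac{C\sqrt T}{\lambda\sigma}.$$

By (10), the first crossing of $W_0$ overshoots by at most $C$, and $w^T\le W_0+C+2s_1Z$. The constants in these two estimates do not depend on $C_1$. By Markov's inequality, we can therefore fix $C_1$ so that $\mathbb P(w^T\le W)\ge1/2$.

On this event, $w^k\in[w_{n+1},W]$ for $n<k\le T$, so $|\varphi'(w^k)|\ge s_0$. By (11), $|\varphi'(w^k)|=s_1$ for $2n<k\le T$. Together with Step 4, this proves (iii) with constant $\lambda^3$. ∎
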